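# Exact Error Control for the Sequential Probability Ratio Test: Wald's Boundaries under Gaussian Batch Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sequential Probability Ratio Test (SPRT) is usually run with Wald's thresholds $(1-\beta)/\alpha$ and $\beta/(1-\alpha)$. These thresholds ignore overshoot, and the classical inequalities do not guarantee that they deliver the nominal error rates. We prove that for Gaussian data they do. If $\alpha,\beta\le1/3$, both error rates are below nominal for every design effect and every constant batch size. Under any stationary monitoring schedule the same holds for $\alpha,\beta\le1/2$, and $1/2$ is sharp.

We also find the exact worst case over all outcome-independent schedules. The larger nominal rate is never exceeded. The smaller has a closed-form supremum, approached by one waiting period followed by continuous monitoring. At $(\alpha,\beta)=(0.05,0.20)$ it is 5.055%, against the classical bound of 6.25%. We extend Type I control under regular monitoring to the two-sided test used by SPRT-z (Ho and Thomas, 2026), and prove the monotonicity of its six-region ordering, which was left open.

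## 1 Introduction

Experimenters who use the SPRT typically choose $\alpha$ and $\beta$, insert them into Wald's formulas, and treat the inputs as the error rates of the test. The formulas are exact only if the likelihood ratio stops exactly on a boundary. Data arrive in steps, so it overshoots.

For the realised rates $\alpha'$ and $\beta'$, Wald (1945, 1947) proved

$$
\alpha'\le\frac{\alpha}{1-\beta},\qquad \beta'\le\frac{\beta}{1-\alpha},\qquad \alpha'+\beta'\le\alpha+\beta .
$$

At least one rate is therefore controlled, but the inequalities do not say which. The other can fail. With inputs $(0.05,0.20)$, the Bernoulli test of $p=1/17$ against $p=16/17$ stops after one observation and has Type I error 5.88%.

Later work bounds, approximates, or removes the overshoot. Lorden (1970) bounds its mean. Siegmund (1979, 1985) gives corrected diffusion approximations, which are accurate for small steps but are not inequalities. Fischer and Ramdas (2024) emphasise that Wald's thresholds lack a guarantee and obtain one by modifying the statistic. The standard guarantee for the unmodified statistic uses Ville's inequality and the wider thresholds $1/\alpha$ and $\beta$.

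Ho and Thomas (2026) meet this problem in online experimentation, where batches are large and may be uneven. They show that the Type I error of their procedure, SPRT-z, converges to that of a discretely monitored Gaussian SPRT. They express nominal control as a condition on the product of a rejection probability and an overshoot factor, and check it numerically on a specified grid.

The difficulty is that the two overshoots act in opposite directions. Efficacy overshoot lowers Type I error and futility overshoot raises it. For small batches the effects have the same order. We compare them with each other directly, which avoids evaluating either.

There are four contributions:

1. **Regular monitoring**: Wald's boundaries control both error rates for equal batches and for stationary schedules (Theorem 1).
2. **Arbitrary monitoring**: the worst-case error rates over all outcome-independent schedules have a closed form (Theorem 2).
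3. **Two-sided testing**: Type I control under regular monitoring extends to the two-point mixture, and hence to SPRT-z in the large-sample limit (Theorem 3).
4. **Estimation**: the six-region ordering gives exact intervals and a unique median unbiased estimator (Theorem 4).

To our knowledge, Theorem 1 is the first proof that the unmodified Gaussian SPRT meets both nominal rates at conventional unequal inputs for every step size.

Section 2 defines the tests. Sections 3–5 state the error guarantees, Section 6 treats estimation, and Section 7 concludes. Appendices A–D contain the proofs.

## 2 The Core Mechanic: Wald's Boundaries on a Monitoring Schedule

### 2.1 Gaussian Scores in Information Time

Under $P_\theta$, let $W_t$ be Brownian motion with drift $\theta$ and unit variance. For independent $N(\mu,\sigma^2)$ observations $x_i$ and design effect $\delta$, the correspondence is exact with

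$$
t=n\delta^2/\sigma^2,\qquad W_t=\frac{\delta}{\sigma^2}\sum_{i\le n}x_i,\qquad \theta=\mu/\delta .
$$

The two-arm Gaussian oracle of Ho and Thomas has the same form. The directional and two-sided scores are

$$
X_t=W_t-\tfrac t2,\qquad C_t=\log\cosh W_t-\tfrac t2 .
$$

They are the log-likelihood ratios of $P_1$ and of $Q=\tfrac12(P_1+P_{-1})$ against $P_0$. We write $\Phi$ for the standard normal distribution function and $\phi_s$ for the $N(0,s)$ density.

### 2.2 Decision Boundaries and Schedules

For $\alpha,\beta>0$ with $\alpha+\beta<1$, set

$$
A=\log\frac{1-\beta}{\alpha},\qquad B=\log\frac{\beta}{1-\alpha},\qquad L=A-B .
$$

A *schedule* $S$ is a sequence of looks $0<t_1<t_2<\cdots$ tending to infinity. It is deterministic, or random and independent of $W$. The test stops at the first look $T$ at which its score lies outside $(B,A)$. It rejects $H_0$ if the score is at least $A$ and accepts otherwise.

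Write $\alpha_S=P_0(X_T\ge A)$ and $\beta_S=P_1(X_T\le B)$ for the directional error rates, and $\alpha_S^{(2)}$ for the two-sided Type I error. For a random schedule, these rates average over $S$. We use two classes of regular schedules.

- **Equal batches:** $t_j=t_1+(j-1)\Delta$ for some $\Delta>0$. The classical SPRT has $t_1=\Delta=\delta^2/\sigma^2$.
- **Stationary schedules:** the looks are the positive points of a locally finite random subset of $\mathbb R$ that is unbounded above and has a shift-invariant law. Examples are Poisson looks and any weekly pattern of batch sizes entered at a uniform point of its information cycle.

Accepting $H_0$ at a maximum horizon only shrinks the rejection event, so every Type I upper bound below holds at every horizon. Type II statements concern the untruncated test. Directional rejection is monotone in the path, so the directional bounds also cover $\theta\le0$ and $\theta\ge1$.

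### 2.3 Missed Crossings

Under continuous monitoring, the error rates are exactly $\alpha$ and $\beta$. A scheduled test reaches a different decision only if it misses a crossing and later stops at the opposite boundary. For a fixed schedule, define the *reversal probability*

$$
k(t)=P_1(\text{reject}\mid X_t=B)=P_0(\text{accept}\mid X_t=A). \tag{1}
$$

Here and below, conditioning on the score at time $t$ means restarting the test there, using only looks after $t$. The reflection $x\mapsto A+B-x$ shows that the two probabilities in Equation 1 agree. One function therefore governs both overshoot effects.

## 3 Error Control under Regular Monitoring

**Theorem 1 (Validity of Wald's boundaries).** *Consider the directional test.*

*(a) For equal batches with $t_1\le\Delta$ and any $\Delta>0$, we have $\alpha_S<\alpha$ if $\beta\le1/3$.*

*(b) For every stationary schedule, $\alpha_S<\alpha$ if $\beta\le1/2$.*

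*(c) If $\beta>1/2$, then $\alpha_S>\alpha$ for equal batches with all sufficiently small $\Delta$ and all $t_1\le\Delta$. Taking $t_1$ uniform on $(0,\Delta)$ shows that (b) is sharp.*

*The same statements hold for $\beta_S$ with $\alpha$ and $\beta$ exchanged. In particular, the classical SPRT for a normal mean with known variance meets both nominal rates whenever $\alpha,\beta\le1/3$.*

The proof shows that missed futility crossings enter the Type I error with weight at most $\beta$, and missed efficacy crossings with weight $-(1-\beta)$. Under stationarity the mean reversal probability is constant in time, so $\beta\le1-\beta$ suffices. With equal batches it varies by at most a factor of two, whatever the batch size, so $2\beta\le1-\beta$ suffices. Part (c) agrees with the sign predicted by Siegmund's small-step correction.

## 4 Worst-Case Error under Arbitrary Monitoring

Burn-in periods, traffic changes, and skipped analyses produce irregular schedules. The next result determines their largest possible effect.

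**Theorem 2 (Exact worst case).** *Consider the directional test, and take suprema over all schedules. If $\beta\le\alpha$, then $\sup_S\alpha_S=\alpha$. If $\beta>\alpha$, put $t^*=A+B>0$. Then $\sup_S\alpha_S=\alpha^*>\alpha$, where*

$$
\alpha^*=\frac{2\Phi\!\left(\frac{A-B}{2\sqrt{t^*}}\right)-1+e^{A}\,\Phi\!\left(-\frac{3A+B}{2\sqrt{t^*}}\right)-e^{B}\,\Phi\!\left(-\frac{A+3B}{2\sqrt{t^*}}\right)}{e^A-e^B}. \tag{2}
$$

*The value $\alpha^*$ is approached by taking no look before $t^*$ and increasingly frequent looks afterwards. The same statements hold for $\beta_S$ with $\alpha$ and $\beta$ exchanged.*

Thus the larger of the two nominal rates is controlled on every schedule. Table 1 evaluates the worst case for the smaller.

**Table 1.** Worst-case Type I error of the directional test, from Equation 2.

| $\alpha$ | $\beta$ | Waiting time $t^*$ | Worst case $\alpha^*$ | Wald's bound $\alpha/(1-\beta)$ |
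|---|---|---|---|---|
| 5% | 10% | 0.64 | 5.0003% | 5.556% |
| 5% | 20% | 1.21 | 5.055% | 6.250% |
| 2.5% | 20% | 1.88 | 2.566% | 3.125% |
| 1% | 20% | 2.78 | 1.050% | 1.250% |

Every pair $B<0<A$ is Wald's pair for some inputs. Theorem 2 therefore determines exactly which thresholds meet given targets on all schedules. For example, likelihood-ratio thresholds $16.2$ and $0.21$ have worst-case errors of 4.996% and 19.96%. Ville's inequality requires $20$ and $0.20$ for targets of 5% and 20%. Under continuous monitoring, the narrower pair lowers expected information under $H_1$ from 4.22 to 3.84, a saving of 9%.

Outcome independence is necessary. An experimenter who looks only when the score reaches $A$ has Type I error $e^{-A}=\alpha/(1-\beta)$.

## 5 Type I Error of the Two-Sided Test and SPRT-z

### 5.1 The Two-Sided Gaussian Test

The two-sided score is not a random walk, and its boundaries in terms of $|W_t|$ are curved. Appendix C nevertheless bounds both of its reversal probabilities using the directional function $k$.

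**Theorem 3 (Two-sided validity).** *Let $c=1$ for a stationary schedule, and let $c=2$ for equal batches with $t_1\le2|B|+\Delta$. Then $\alpha_S^{(2)}<\alpha$ whenever*

$$
c\,\beta(1-\beta)(1-\alpha)\le(1-\alpha-\beta)^2. \tag{3}
$$

*For both classes, this includes all inputs with $\alpha\le0.10$ and $\beta\le0.25$, and all with $\alpha\le0.05$ and $\beta\le0.30$.*

### 5.2 Consequences for the Deployed Rule

Theorem 1 of Ho and Thomas (2026) concerns independent arms, each i.i.d., with a common nonzero mean and finite positive variances. The allocation, the number of looks $M$, and the cohort fractions $f_1,\dots,f_M$ are fixed. Post-burn-in traffic $N$ and burn-in size $\nu_N$ tend to infinity, with $\nu_N/N\to f_0<\infty$. The relative design effect is proportional to $N^{-1/2}$.

Their theorem states that the null rejection probability of SPRT-z converges to the rejection probability $p_\infty$ of the truncated Gaussian test with looks

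$$
t_m=\Psi^2\,\frac{f_0+f_1+\cdots+f_m}{1+f_0},\qquad m=1,\dots,M,
$$

where $\Psi^2$ is the limiting total information. Theorems 1–3 apply directly to this limit.

**Corollary 1.** *At inputs $(0.05,0.20)$, the following hold for every $M$ and $\Psi$.*

1. *The two-sided rule has $p_\infty<0.05$ if cohorts are equal and the burn-in information $\Psi^2f_0/(1+f_0)$ is at most $2|B|\approx3.116$.*
2. *The directional rule has $p_\infty<0.05$ if cohorts are equal and $f_0=0$.*
3. *The directional rule has $p_\infty<0.0506$ for arbitrary cohorts and burn-in.*

The first case permits a burn-in of up to 39% of the fixed-horizon sample size. The first two cases establish the nominal-control criterion of Ho and Thomas on every equally spaced grid that their horizon calibration can select.

## 6 Median Unbiased Estimation and Confidence Intervals

Ho and Thomas estimate the effect by inverting a tail probability under a six-region ordering, which extends the stagewise ordering of Tsiatis et al. (1984). Inversion requires the tail probability to increase with the drift. They observe this numerically and leave the proof open. The usual pathwise argument fails because a path can jump over the futility region between looks.

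Fix any looks $t_1<\cdots<t_M$ and truncate the two-sided test at $t_M$. Define the *rank* of an outcome, from lowest to highest, as follows:

1. Futility stops, from earliest to latest.
2. Truncated outcomes.
3. Efficacy stops, from latest to earliest.

Within a category and look, larger $|W_T|$ has higher rank. The six-region ordering $\succeq$ lists outcomes with $W_T\le0$ by decreasing rank, followed by outcomes with $W_T>0$ by increasing rank.

**Theorem 4 (Monotone tail probability).** *For every outcome $o^*$, the function $p(\theta;o^*)=P_\theta(o\succeq o^*)$ is continuous and strictly increasing in $\theta$, with limits 0 and 1. For $0<\gamma<1$, the unique solution $\hat\theta_\gamma$ of $p(\theta;o^*)=\gamma$ at the observed outcome satisfies $P_\theta(\hat\theta_\gamma\le\theta)=1-\gamma$ for every $\theta$.*

Hence $\hat\theta_{0.5}$ is exactly median unbiased, and $[\hat\theta_{0.025},\hat\theta_{0.975}]$ has exact 95% coverage in the Gaussian model. The theorem concerns the true tail probability. A Monte Carlo estimate of it need not be monotone.

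## 7 Conclusion

For Gaussian data, Wald's boundaries control both directional error rates under regular monitoring at all conventional inputs. Under arbitrary outcome-independent monitoring, the possible excess is known exactly and can be removed by a small change of thresholds. The two-sided test also controls Type I error under regular monitoring at conventional inputs.

Some cases are not settled. For equal batches, we expect Theorem 1(a) to extend to $1/3<\beta\le1/2$, but have not proved this. For the two-sided test, we have not determined the worst case over irregular schedules or bounded Type II error at its nominal level. Corollary 1 is asymptotic and does not exclude the finite-sample inflation that Ho and Thomas observe with unequally skewed arms.

## Appendix A: Proofs for Regular Monitoring

### A.1 Accounting for Missed Crossings

Let $\tau$ be the first time at which the continuously observed score reaches $A$ or $B$. Under $P_0$, its exponential is a continuous martingale that starts at one and tends to zero. It therefore reaches $A$ first with probability $(1-e^B)/(e^A-e^B)=\alpha$.

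Let $\tau_A$ and $\tau_B$ have the null law of $\tau$ given exit at $A$ and at $B$, respectively. These laws do not depend on the schedule.

**Lemma 1.** *Fix a deterministic schedule and put $\kappa(t)=e^{L}P_0(\text{reject}\mid X_t=B)$. Then*

$$
e^A(\alpha_S-\alpha)=\beta\,E\kappa(\tau_B)-(1-\beta)\,Ek(\tau_A), \tag{4}
$$

*and $(1-\sup_sk(s))\,k(t)\le\kappa(t)<k(t)$.*

*Proof.* The test cannot stop before $\tau$, and almost surely $\tau$ is not a look. The strong Markov property gives

$$
\alpha_S=(1-\alpha)e^{-L}E\kappa(\tau_B)+\alpha\{1-Ek(\tau_A)\}.
$$

Equation 4 follows from $(1-\alpha)e^B=\beta$ and $\alpha e^A=1-\beta$.

A change of measure at $T$ gives

$$
\kappa(t)=E_1\big[e^{-(X_T-A)};\ \text{reject}\mid X_t=B\big]<k(t),
$$

since the overshoot is almost surely positive.

For the lower bound, start at $X_t=B$ and let $G$ be the event that the continuous path reaches $A$ before $T$. A change of measure at that hitting time gives $P_0(G)=e^{-L}P_1(G)\ge e^{-L}k(t)$. Given $G$, Equation 1 shows that the null rejection probability is at least $1-\sup_sk(s)$. ∎

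### A.2 The Factor of Two

**Lemma 2.** *For equal batches, let $r(t)>0$ be the time from $t$ to the next look. There is a constant $K>0$, depending only on $\Delta$ and $L$, such that $k(t)\ge K/2$ for all $t$, and $k(t)\le K$ whenever $r(t)\le\Delta$. Moreover, $K\to0$ as $\Delta\to0$.*

*Proof.* Let $f(x)$ be the $P_1$ rejection probability when $X-B=x$ at a look, including the decision at that look. It is the same at every look. It equals zero for $x\le0$ and one for $x\ge L$. It is nondecreasing because shifting a path upward preserves rejection.

Let $\xi_r\sim N(r/2,r)$, so that $k(t)=Ef(\xi_{r(t)})$. For $0<x<L$ we have $f(x)=Ef(x+\xi_\Delta)$, and the right side is continuous in $x$. Hence

$$
K:=Ef(\xi_\Delta)=f(0+).
$$

It follows that $Ef(\xi_r)\ge K\,P(\xi_r>0)\ge K/2$ for all $r>0$. Also,

$$
Ef(\xi_r)=\int_{[0,L]}\Phi\!\left(\frac{\sqrt r}{2}-\frac{z}{\sqrt r}\right)df(z).
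$$

The integrand increases with $r$, so $Ef(\xi_r)\le K$ for $r\le\Delta$.

Finally, for each $n$,

$$
K\le P_1(X_{j\Delta}>0\text{ for }1\le j\le n)+P_1\Big(\max_{j\le n}X_{j\Delta}\ge L\Big).
$$

As $\Delta\to0$, the second term vanishes. The first tends to the probability that a centred Gaussian walk stays positive for $n$ steps, which vanishes as $n\to\infty$. ∎

### A.3 Proof of Theorem 1

**Equal batches.** If $t_1\le\Delta$, then $r(t)\le\Delta$ for all $t\ge0$. Lemmas 1 and 2 give

$$
e^A(\alpha_S-\alpha)<\beta K-(1-\beta)\frac K2=\frac K2(3\beta-1).
$$

This proves (a).

**Stationary schedules.** The value $k(t)$ depends only on the positions of later looks relative to $t$. Its mean over the schedule is therefore a constant $\bar k$. Averaging Equation 4 over the schedule gives $e^A(\alpha_S-\alpha)<(2\beta-1)\bar k$, which proves (b).

**Sharpness.** For equal batches with $t_1\le\Delta$, the function $k$ is $\Delta$-periodic, with period average $\bar k\in[K/2,K]$. For any probability density $g$ on $(0,\infty)$, extended by zero, averaging over shifts gives

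$$
\left|\int gk-\bar k\right|\le K\sup_{0\le s\le\Delta}\|g-g(\cdot-s)\|_1=o(\bar k)\qquad(\Delta\to0).
$$

Both $\tau_A$ and $\tau_B$ have densities, because each one-boundary passage time does. The lower bound in Lemma 1 and $K\to0$ now give

$$
e^A(\alpha_S-\alpha)\ge\bar k\,\{2\beta-1-o(1)\},
$$

uniformly in $t_1$. This proves (c).

**Type II error.** Replacing $X$ by $-X$ exchanges $P_0$ with $P_1$ and replaces $(A,B)$ by $(-B,-A)$. This exchanges $\alpha$ and $\beta$. ∎

## Appendix B: Proofs for Arbitrary Monitoring

By conditioning, it suffices to treat deterministic schedules.

### B.1 A Boundary Identity

Let $p_t$ and $q_t$ be the densities of $X_t$ under $P_0$ and $P_1$, so that

$$
q_t(y)=e^yp_t(y)=e^{y/2-t/8}\phi_t(y).
$$

Let $s_t(y)$ be the probability that a Brownian bridge from $(0,0)$ to $(t,y)$ lies in $(B,A)$ at every look before $t$. The next identity is an expected form of Tanaka's formula. We derive it directly.

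**Lemma 3.**

$$
\alpha_S-\alpha=\frac{1}{2(e^A-e^B)}\int_0^\infty\{q_t(B)s_t(B)-q_t(A)s_t(A)\}\,dt. \tag{5}
$$

*Proof.* Define

$$
H(x)=\frac{(e^x-e^B)^+-(e^x-e^A)^+}{e^A-e^B}.
$$

Then $0\le H\le1$, $H(0)=\alpha$, and $H(X_T)$ is the indicator of rejection. Gaussian integration gives

$$
E_0(e^{x+X_u}-e^y)^+=e^x\,\Phi\!\left(\frac{x-y+u/2}{\sqrt u}\right)-e^y\,\Phi\!\left(\frac{x-y-u/2}{\sqrt u}\right). \tag{6}
$$

The derivative of this expression in $u$ is $\tfrac12e^yp_u(y-x)$.

Put $t_0=0$. For $t_j<t\le t_{j+1}$, the Markov property gives

$$
E_0\big[p_{t-t_j}(y-X_{t_j});\,T>t_j\big]=p_t(y)s_t(y).
$$

Applying the derivative formula with $x=X_{t_j}$ on $\{T>t_j\}$ therefore yields

$$
E_0H(X_{T\wedge t_{j+1}})-E_0H(X_{T\wedge t_j})=\int_{t_j}^{t_{j+1}}\frac{q_t(B)s_t(B)-q_t(A)s_t(A)}{2(e^A-e^B)}\,dt .
$$

Sum over $j$. The passage to the limit is valid because $T<\infty$ almost surely, $H$ is bounded, and $q_t(A)+q_t(B)$ is integrable in $t$. ∎

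### B.2 Comparing the Two Boundaries

We use the two-point reflection argument known as polarization (see Burchard and Schmuckenschläger, 2001). In part (b) it is applied after time inversion.

**Lemma 4.** *For every schedule and every $t>0$:*

*(a) if $A+B\le0$, then $\phi_t(A)s_t(A)\ge\phi_t(B)s_t(B)$;*

*(b) if $A+B\ge0$, then $s_t(A)\ge s_t(B)$.*

*Proof.* Let $\mathcal C_m$ be the class of bounded nonnegative measurable functions with $f(m+y)\ge f(m-y)$ for all $y\ge0$. It contains the indicator of every bounded open interval with midpoint at least $m$, and it is closed under products. It is also closed under Gaussian convolution, because for $y\ge0$,

$$
\begin{aligned}
&(\phi_u*f)(m+y)-(\phi_u*f)(m-y)\\
&\qquad=\int_0^\infty\{\phi_u(y-z)-\phi_u(y+z)\}\{f(m+z)-f(m-z)\}\,dz\ \ge\ 0 .
\end{aligned}
$$

For (a), take $m=(A+B)/2\le0$. Every centred Gaussian density belongs to $\mathcal C_m$. The function $y\mapsto\phi_t(y)s_t(y)$ is obtained from such a density by alternately multiplying by $\mathbf 1_{(B,A)}$ and convolving with a centred Gaussian. It therefore belongs to $\mathcal C_m$. Since $A$ and $B$ are symmetric about $m$, (a) follows.

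For (b), let $Y$ be standard Brownian motion. Comparing means and covariances shows that the bridge from $(0,0)$ to $(t,y)$ has the law of

$$
u\,\big(y/t+Y_{1/u-1/t}\big),\qquad 0<u\le t .
$$

Thus $s_t(y)=F(y/t)$, where

$$
F(v)=P\big(v+Y_{1/t_j-1/t}\in(B/t_j,\,A/t_j)\ \text{ for all }t_j<t\big).
$$

Each of these intervals has midpoint $(A+B)/(2t_j)\ge m:=(A+B)/(2t)$. By the Markov property, $F$ is built from their indicators by products and Gaussian convolutions, so $F\in\mathcal C_m$. The points $A/t$ and $B/t$ are symmetric about $m$, which proves (b). ∎

### B.3 Proof of Theorem 2

The sign of $A+B$ is the sign of $\beta(1-\beta)-\alpha(1-\alpha)=(\beta-\alpha)(1-\alpha-\beta)$.

**Upper bound for $\beta\le\alpha$.** Lemma 4(a) gives $q_t(A)s_t(A)\ge e^{L/2}q_t(B)s_t(B)$. The integrand in Equation 5 is nonpositive, so $\alpha_S\le\alpha$.

**Upper bound for $\beta>\alpha$.** Lemma 4(b) gives

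$$
q_t(B)s_t(B)-q_t(A)s_t(A)\le s_t(B)\{q_t(B)-q_t(A)\}\le\{q_t(B)-q_t(A)\}^+ .
$$

Since $q_t(B)/q_t(A)=\exp\{L(t^*-t)/(2t)\}$, the last expression is positive exactly when $t<t^*$. Hence

$$
\alpha_S\le\alpha+\int_0^{t^*}\frac{q_t(B)-q_t(A)}{2(e^A-e^B)}\,dt=E_0H(X_{t^*}).
$$

The equality uses the derivative of Equation 6. The integral is positive, and Equation 6 with $x=0$ and $u=t^*$ shows that $E_0H(X_{t^*})=\alpha^*$.

**Sharpness.** Put $w=\max(A+B,0)$ and take looks at $w+j2^{-n}$ for $j\ge1$. For $t<w$, we have $s_t(A)=s_t(B)=1$.

For $t>w$, a bridge ending at $A$ almost surely exceeds $A$ on a nonempty open subset of $(w,t)$. That subset contains a look for all large $n$, so $s_t(A)\to0$. Similarly, $s_t(B)\to0$. Dominated convergence in Equation 5 shows that $\alpha_S$ tends to the upper bound in both cases.

The Type II statements follow by replacing $X$ with $-X$. ∎

## Appendix C: Proofs for the Two-Sided Test

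Define nonnegative curves by

$$
\cosh a(t)=e^{A+t/2}\quad(t\ge0),\qquad \cosh b(t)=e^{B+t/2}\quad(t\ge2|B|).
$$

The test rejects when $|W_t|\ge a(t)$ and accepts when $|W_t|\le b(t)$. The score cannot reach $B$ before time $2|B|$. Since $\log\cosh$ is 1-Lipschitz,

$$
a(t)-b(t)\ge L,\qquad a(s)\ge a(t)+\tfrac12(s-t)\quad(s\ge t). \tag{7}
$$

### C.1 One-Step Domination

**Lemma 5.** *Let $h>0$ and $b\ge0$, and define $b'>b$ by $\cosh b'=e^{h/2}\cosh b$. For $x\ge b$ and $z\ge0$,*

$$
Q\big(|W_{t+h}|-b'>z\ \big|\ |W_t|=x\big)\le\Phi\!\left(\frac{x-b+h/2-z}{\sqrt h}\right).
$$

*Proof.* Let $Z$ be standard normal.

**Starting on the boundary.** We first show that

$$
F(b):=P\big(|b+h+\sqrt h\,Z|\le b'\big)\ge\Phi(-\sqrt h/2). \tag{8}
$$

As $b\to\infty$, we have $b'-b\to h/2$, so $F(b)$ tends to the right side. It suffices to prove $F'\le0$.

Put $m=b+h$ and $\rho=db'/db=\tanh b/\tanh b'<1$. Then

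$$
F'(b)=(1+\rho)\phi_h(b'+m)-(1-\rho)\phi_h(b'-m).
$$

Thus $F'(b)\le0$ exactly when $\log\{(1+\rho)/(1-\rho)\}\le2b'm/h$. Using $\coth s\le1+1/s$, and $\log v\le(v-1/v)/2$ for $v\ge1$, we obtain

$$
\begin{aligned}
\log\frac{1+\rho}{1-\rho}
&=\log\frac{\sinh(b'+b)}{\sinh(b'-b)}
=\int_{b'-b}^{b'+b}\coth s\,ds\\
&\le2b+\log\frac{b'+b}{b'-b}
\le2b+\frac{2bb'}{b'^2-b^2}.
\end{aligned}
$$

Finally, $h=2\int_b^{b'}\tanh s\,ds\le b'^2-b^2$. The last expression is therefore at most $2b'+2bb'/h=2b'm/h$. This proves Equation 8.

**General $x$ and $z$.** Put $J(m,u)=\Phi^{-1}\{P(|m+\sqrt h\,Z|\le u)\}$. For $v\ge0$,

$$
J(m,u+v)\ge J(m,u)+\frac{v}{\sqrt h},\qquad J(m+v,u)\ge J(m,u)-\frac{v}{\sqrt h}.
$$

The first inequality is Gaussian isoperimetry (Borell, 1975): enlarging a set by distance $\varepsilon$ increases $\Phi^{-1}$ of its standard Gaussian measure by at least $\varepsilon$. The second is the Neyman–Pearson lemma for a normal shift. With Equation 8, they give

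$$
J(x+h,\,b'+z)\ge\frac{z-(x-b)-h/2}{\sqrt h}.
$$

By symmetry, take $W_t=x$. Under $Q$, the conditional law of $W_{t+h}$ is a mixture of $N(x+h,h)$ and $N(x-h,h)$. The probability $P(|m+\sqrt h\,Z|>u)$ increases with $|m|$, and $|x-h|\le x+h$. The required tail is therefore at most $\Phi\{-J(x+h,b'+z)\}$, which proves the lemma. ∎

### C.2 Reversal Probabilities

**Lemma 6.** *Fix a deterministic schedule and let $k$ be its directional reversal probability. The two-sided test satisfies*

$$
Q\big(\text{reject}\mid|W_t|=b(t)\big)\le k(t),\qquad P_0\big(\text{accept}\mid|W_t|=a(t)\big)\ge\eta\,k(t),
$$

*where $\eta=(1-e^{-A})(1-e^{-L})$, and $t\ge2|B|$ in the first inequality.*

*Proof.* **From the futility boundary.** For a look $t_j>t$, let $f_j(y)$ be the directional $P_1$ rejection probability given $X_{t_j}-B=y$. Let $g_j(x)$ be the two-sided $Q$ probability of rejection by look $n$, given $|W_{t_j}|=x$. Both include the decision at look $j$. The function $f_j$ is nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[L,\infty)$.

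We prove $g_j(x)\le f_j(x-b(t_j))$ by backward induction from $g_{n+1}=0$. The left side is zero if $x\le b(t_j)$. The right side is one if $x\ge b(t_j)+L$. In between, both tests continue, by Equation 7. With $h=t_{j+1}-t_j$ and $\xi_h\sim N(h/2,h)$, the induction hypothesis and Lemma 5 give

$$
\begin{aligned}
g_j(x)&\le E_Q\big[f_{j+1}\big(|W_{t_{j+1}}|-b(t_{j+1})\big)\ \big|\ |W_{t_j}|=x\big]\\
&\le Ef_{j+1}\big(x-b(t_j)+\xi_h\big)=f_j\big(x-b(t_j)\big).
\end{aligned}
$$

Apply Lemma 5 once more, from time $t$ to the next look, and let $n\to\infty$.

**From the efficacy boundary.** By symmetry, take $W_t=a(t)$. Under $P_0$,

$$
Y_s=a(t)+\tfrac12(s-t)-W_s,\qquad s\ge t,
$$

is Brownian motion with drift $1/2$, started at zero. With probability $k(t)$, it is at least $L$ at some look before it is nonpositive at any look. From there, it ever returns to zero with probability at most $e^{-L}$. So $Y$ is positive at all looks after $t$ with probability at least $(1-e^{-L})k(t)$.

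Let $\zeta$ be the first zero of $W$ after $t$, which is almost surely finite. Let $G$ be the event that $Y$ is positive at all looks in $(t,\zeta]$. Then $P_0(G)\ge(1-e^{-L})k(t)$. On $G$, Equation 7 gives $0\le W_s<a(s)$ at those looks, so none of them rejects.

The event $G$ is determined at time $\zeta$, and $C_\zeta\le0$. By Ville's inequality, the conditional probability that $C$ reaches $A$ after $\zeta$ is at most $e^{-A}$. The test stops almost surely, so it accepts with probability at least $(1-e^{-A})P_0(G)$. ∎

### C.3 Proof of Theorem 3

Define $\tau_A$ and $\tau_B$ as in Appendix A, now for the score $C$. A change of measure gives

$$
P_0(\text{reject}\mid C_t=B)<e^{-L}\,Q(\text{reject}\mid C_t=B).
$$

The decomposition in the proof of Lemma 1, together with Lemma 6, yields

$$
e^A\big(\alpha_S^{(2)}-\alpha\big)<\beta\,Ek(\tau_B)-(1-\beta)\,\eta\,Ek(\tau_A).
$$

For a stationary schedule, both expectations average to $\bar k$. For equal batches with $t_1\le2|B|+\Delta$, we have $r(\tau_B)\le\Delta$ because $\tau_B\ge2|B|$. Lemma 2 then gives $Ek(\tau_B)\le K\le2Ek(\tau_A)$. In both cases it suffices that

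$$
\frac{c\,\beta}{1-\beta}\le\eta=\frac{(1-\alpha-\beta)^2}{(1-\alpha)(1-\beta)^2},
$$

which is Equation 3.

Decreasing $\alpha$ or $\beta$ increases $A$ and $L$, and hence $\eta$, so the condition is preserved. With $c=2$, Equation 3 reads $0.3375\le0.4225$ at $(0.10,0.25)$ and $0.399\le0.4225$ at $(0.05,0.30)$. ∎

## Appendix D: Proof of Theorem 4

Let $R$ denote the rank. For a fixed rank $r$, define

$$
U^+=\{W_T>0,\ R\ge r\},\qquad U^-=\{W_T<0,\ R\ge r\}.
$$

Ties have probability zero. If $o^*$ has rank $r$, then $p(\theta;o^*)=P_\theta(U^+)$ when its final statistic is positive. Otherwise, symmetry gives $p(\theta;o^*)=1-P_{-\theta}(U^+)$. It therefore suffices to study $P_\theta(U^+)$.

Both events have positive null probability. Since $T$ is bounded,

$$
P_\theta(U^\pm)=E_0\big[e^{\theta W_T-\theta^2T/2};\,U^\pm\big], \tag{9}
$$

and these probabilities are continuous in $\theta$.

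**Negative drift.** The exponent in Equation 9 has derivative $W_T-\theta T$. This is positive on $U^+$ when $\theta\le0$, so $P_\theta(U^+)$ increases strictly there.

**Positive drift.** For $\theta\ge0$, write

$$
P_\theta(U^+)=P_\theta(R\ge r)-P_\theta(U^-).
$$

By Equation 9, $P_\theta(U^-)$ decreases strictly. It remains to show that $P_\theta(R\ge r)$ is nondecreasing.

The rank is a nondecreasing function of $(|W_{t_1}|,\dots,|W_{t_M}|)$. Indeed, if two ordered absolute paths stop at different looks, the earlier stop is either a futility stop of the smaller path or an efficacy stop of the larger. If they stop at the same look, the rank increases with $|W_T|$.

The absolute path increases stochastically with $\theta\ge0$, a comparison also used for symmetric exit times (see Geng and Markowsky, 2024). To verify it, note that the absolute path is a Markov chain. Its transition density from $x$ over a step $h$ is proportional to

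$$
\cosh(\theta y)\cosh(xy/h)\,e^{-y^2/(2h)},\qquad y>0 .
$$

This density has a monotone likelihood ratio in each of $\theta\ge0$ and $x\ge0$. Generating all transitions by quantiles from common uniform variables makes the whole path nondecreasing in $\theta$. Hence $P_\theta(R\ge r)$ is nondecreasing.

**Limits and inversion.** As $\theta\to\pm\infty$, we have $W_{t_1}\to\pm\infty$ in probability, which gives the limits 1 and 0. The ordered outcome has no atoms, so $p(\theta;o)$ is uniform under $P_\theta$. Strict monotonicity gives $\{\hat\theta_\gamma\le\theta\}=\{p(\theta;o)\ge\gamma\}$, which has probability $1-\gamma$. ∎
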